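# Unlearning by Aggregation: Limits of Reward-Signal-Driven Federated GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-GRPO weights clients and prompts using the mean and standard deviation of their rewards, and comes with a bound on the gradient of a time-varying objective. We ask whether this bound can be upgraded to a guarantee on accuracy, for Fed-GRPO or for another aggregation rule that reads the same statistics. We consider binary rewards, plain gradient steps with small learning rates, no KL penalty and lossless communication. (i) For every choice of the remaining hyperparameters, we construct a three-parameter logistic policy on which Fed-GRPO takes every client from approximately any prescribed accuracy to below $\varepsilon$, while FedAvg-GRPO takes every client above $1-\varepsilon$. The clients share all but an $\varepsilon$ fraction of their prompts. (ii) For group size at least four, large batches and no prompt calibration, we determine exactly which changes in the clients' GRPO objectives a memoryless, locally Lipschitz rule can cause. Fixed weights are the only such rules that never lower every client's objective. (iii) This classification holds for all averaged reward statistics that do not determine the GRPO objective. Statistics that do determine it admit a safe adaptive rule, and one of them costs no extra rollouts. All constructions are worst-case.

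## 1 Introduction

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) trains a policy by comparing several responses to one prompt. In doing so it computes their reward mean and standard deviation. Fed-GRPO (Guo et al., 2026) reuses these numbers in Federated Learning (FL): the standard deviation sets the aggregation weights, and the mean calibrates the local objectives. Its convergence theorem bounds the average squared gradient by an $O(1/\sqrt T)$ term, a drift floor and a compression floor.

However, the objective in that theorem changes in every round, so the theorem says nothing about the accuracy of the trained model. Three questions remain. First, **how far can accuracy fall** when compression is off and the learning rate is small? Second, **would another weighting formula help**, given the same statistics? Third, **which statistics can a server safely use?**

The answers come from one mismatch. Each client's GRPO update ascends a fixed objective $J_k$, but a client's reported statistics can change while $J_k$ stays constant. Training can therefore give a client high weight while it improves and low weight while it deteriorates. Repeating this for each client makes all of them worse. The main difficulty is to make such a process happen for a policy with linear logits, where each prompt is a single soft half-space.

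Under the training model of Section 2, our contributions are: i) We prove that Fed-GRPO can lose almost all accuracy on a three-parameter instance that FedAvg-GRPO almost completely solves, for every batch size, group size and calibration strength (Theorem 1). ii) For large batches, we give an exact reachability criterion for every memoryless, locally Lipschitz aggregation rule whose statistics do not determine $J_k$ (Theorem 2). This covers the reward mean and standard deviation exactly when the group size is at least four. iii) We show that this condition on the statistics is sharp. Reporting an unbiased estimate of $J_k$ permits adaptive weights under which, over any bounded training time, the error grows by at most a constant factor (Theorem 3).

## 2 Preliminary

### 2.1 Group Relative Policy Optimization

Each prompt $q$ has two one-token responses, with rewards $1$ and $0$. The correct one has probability
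$$p_q=\operatorname{sig}(z_q),\qquad z_q=\langle x_q,\theta\rangle+c_q,\qquad \theta\in\mathbb R^d,$$
where $\operatorname{sig}$ is the logistic function. A group of $G\ge2$ rollouts has *count* $j$ if $j$ of them are correct. This has probability $B_j(p_q)$, where $B_j(p)=\binom Gj p^j(1-p)^{G-j}$. The group's reward standard deviation is $s_j=\sqrt{j(G-j)}/G$.

We take one gradient step per batch and set the KL coefficient to zero, so clipping is inactive. A rollout with reward $r$ has score $(r-p_q)x_q$ and advantage $(r-j/G)/s_j$, read as zero if $s_j=0$. Averaging their product over the group shows that **the GRPO gradient of a group is exactly $s_jx_q$**.

### 2.2 Federated Learning

An *instance* consists of $K\ge2$ clients, each with $n$ prompts (repetitions allowed), and an initial point $\theta^{(0)}$. We write $\operatorname{avg}_k$ for the average over client $k$'s prompts. Its accuracy is $\mu_k=\operatorname{avg}_k p_q$.

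In round $t$, each client starts at $\theta^{(t)}$ and takes $S$ steps. Each step draws $b$ prompts $q_i$ uniformly with replacement, observes their counts $j_i$, and adds
$$\eta_t\,\frac{\sum_i\omega_{j_i}s_{j_i}x_{q_i}}{\sum_i\omega_{j_i}}. \tag{1}$$
The server averages the local models with weights $w_k$, without compression. Let $\hat\mu_k$ and $\hat\sigma_k$ be the averages of $j/G$ and $s_j$ over the client's $N=Sb$ groups in the round. **Fed-GRPO** uses
$$w_k=\frac{\hat\sigma_k}{\sum_l\hat\sigma_l},\qquad \omega_j=1+\lambda\tanh\frac{\mu_{\rm global}-j/G}{\sigma_{\rm global}+\varepsilon_\sigma},$$
with $\lambda\in[0,1]$ and $\varepsilon_\sigma>0$. Here $\mu_{\rm global}$ and $\sigma_{\rm global}$ are the mean and standard deviation of the previous round's $\hat\mu_k$, and $\omega\equiv1$ in the first round. If every $\hat\sigma_k$ vanishes, so does every update, and we set $w_k=1/K$. **FedAvg-GRPO** (McMahan et al., 2017) uses $w_k=1/K$ and $\omega\equiv1$.

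A finite or infinite schedule is *$\zeta$-fine* if it is nonincreasing and $\sum_t\eta_t^3\le\zeta$. This includes $\eta=C/\sqrt T$ for large $T$. The *time* of round $t$ is $\tau_t=S\sum_{i<t}\eta_i$.

A method **settles** in a set $E$ by time $\tau$ if, for every $\delta>0$, there is $\zeta>0$ with the following property. Under every $\zeta$-fine schedule, with probability at least $1-\delta$, we have $\theta^{(t)}\in E$ in all rounds with $\tau_t\ge\tau$. When we omit $\tau$, we mean some finite $\tau$.

### 2.3 General Aggregation Rules

Fix statistics $f=(f_1,\dots,f_r):\{0,\dots,G\}\to\mathbb R^r$, with $1,f_1,\dots,f_r$ linearly independent. Client $k$ reports the average of $f(j)$ over its $N$ groups. Its *expected report* is
$$Y_k=\operatorname{avg}_k\mathcal Bf(p_q),\qquad \mathcal Bf(p)=\sum_jf(j)B_j(p).$$
Fed-GRPO's statistics are $f(j)=(j/G,s_j)$.

A *profile* is an array $p\in(0,1)^{K\times n}$, for any $n$. A **rule** is a map $W$ from $\mathbb R^{Kr}$ to the probability simplex that is Lipschitz near $Y(p)$ for every profile $p$. The server applies $W$ to the current reports to obtain its weights. Rules are run with $\omega\equiv1$.

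## 3 Analysis on the Expected Update

**Observation 1: The expected update has an exact form at every batch size.** Let $\nu_k=(\operatorname{avg}_kB_j(p_q))_j$ be client $k$'s count distribution, and put $\varphi_j(z)=s_jB_j(\operatorname{sig}z)$. Draw two consecutive rounds at a frozen $\theta$. Let $F(\theta)$ be the expected second update divided by $S\eta$. Conditioning on one group gives
$$F(\theta)=\sum_{k=1}^K\sum_{j=1}^{G-1}C_{k,j}(\nu)\operatorname{avg}_k\big[\varphi_j(z_q)x_q\big],\qquad C_{k,j}(\nu)=\mathbb E\left[\frac{w_k\,b\,\omega_j}{\omega_j+\Sigma}\right]. \tag{2}$$
In this expectation, one tagged group of client $k$ has count $j$, and $\Sigma$ is the total calibration weight of the other $b-1$ groups in its batch. All untagged counts are independent, with their clients' distributions. Thus $C_{k,j}$ is a polynomial in $\nu$, and $F$ is bounded and Lipschitz. The dependence between weights and gradients is included in (2).

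The next lemma is a version of the ODE method (Benaïm, 1999). It is proved in Appendix A.

**Lemma 1** (Averaging). *Fix an instance, a method, $\delta>0$, and a smooth function $g$ with bounded first and second derivatives. For small $\zeta$ and every $\zeta$-fine schedule, with probability at least $1-\delta$, all $t\le t'$ satisfy*
$$\Big|g(\theta^{(t')})-g(\theta^{(t)})-\sum_{i=t}^{t'-1}S\eta_i\langle\nabla g,F\rangle(\theta^{(i)})\Big|\le\delta(1+\tau_{t'}-\tau_t).$$

**Observation 2: Each client has a fixed objective.** As Davis and Recht (2025) showed, GRPO ascends a monotone transform of the success probability. Define $h$ by $h(0)=0$ and
$$h'(p)=\frac{\mathcal Bs(p)}{Zp(1-p)}=\frac1Z\sum_{j=1}^{G-1}\frac{G-1}{\sqrt{j(G-j)}}\binom{G-2}{j-1}p^{j-1}(1-p)^{G-1-j}, \tag{3}$$
where $Z$ is chosen so that $h(1)=1$. Put $J_k=\operatorname{avg}_kh(p_q)$. Then $\operatorname{avg}_k\sum_j\varphi_j(z_q)x_q=Z\nabla J_k$.

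Hence FedAvg-GRPO has expected update $F^{\rm avg}=(Z/K)\sum_k\nabla J_k$. For a rule $W$, Chebyshev's inequality shows that, as $b\to\infty$, the expected update converges locally uniformly to
$$F^\infty=Z\sum_kW_k(Y)\nabla J_k. \tag{4}$$
The coefficients in (3) give $\max h'/\min h'\le\kappa_G:=G/(2\sqrt{G-1})$. Since $\int_0^1h'=1$,
$$\mu_k\le\kappa_GJ_k,\qquad 1-\mu_k\le\kappa_G(1-J_k). \tag{5}$$

**Observation 3: The reports and the objective can be varied separately.** We have $h(1-p)=1-h(p)$. A client with half its prompts at $p$ and half at $1-p$ therefore has $J_k=1/2$, whatever its expected standard deviation $\mathcal Bs(p)$.

Moreover, $h$ lies in the span of $1,p,\mathcal Bs$ **if and only if $G\le3$**. Indeed, $\mathcal Bs$ is nonconstant and symmetric about $1/2$, so it cannot appear in such a representation. Thus $h$ must be linear, which requires the coefficients $(G-1)/\sqrt{j(G-j)}$ to be equal.

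## 4 Methodology

Our constructions use two mechanisms: (i) **guide prompts**, which confine training to a prescribed curve, and (ii) **a descending helix**, along which Fed-GRPO moves forward while accuracy falls.

### 4.1 Guide Prompts

Suppose the expected update has a positive component along a curve. We add prompts that cancel its sideways component. A groove of width $\varrho$ and fixed steepness around the curve turns out to need only an $O(\sqrt\varrho)$ fraction of the prompts. These prompts barely affect accuracy or the weights.

**Lemma 2** (Guides). *Fix a base instance with $d\ge2$, a smooth embedded arc $\Gamma:[0,\ell]\to\mathbb R^d$ parametrized by arc length, $\ell_0\in(0,\ell)$, and $\varepsilon>0$. Consider finitely many methods, each of which is Fed-GRPO, FedAvg-GRPO, or a rule. Let $F^0$ be a method's expected update on the base instance, meaning (4) for a rule.*

*One can duplicate all base prompts equally and give every client the same additional prompts, forming at most an $\varepsilon$ fraction of its data, so that from $\theta^{(0)}=\Gamma(\ell_0)$:*

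1. *each method with $\langle F^0(\Gamma),\Gamma'\rangle>0$ on $[\ell_0,\ell]$ settles within $\varepsilon$ of $\Gamma(\ell)$;*
2. *each method with $\langle F^0(\Gamma),\Gamma'\rangle<0$ on $[0,\ell_0]$ settles within $\varepsilon$ of $\Gamma(0)$.*

*For a rule, this holds for all large $b$, by a time independent of $b$.*

The proof is in Appendix B.

### 4.2 Descending Helix

Take $d=3$. Give every client the $n-2$ prompts with logits $n\theta_3-i$, for $i=1,\dots,n-2$. These make its accuracy approximately $\theta_3$. The remaining two prompts have the following logits, where $L$ is large.

| Client | Hard prompt | Easy prompt |
|---|---|---|
| $1$ | $-L+\theta_1$ | $L-\theta_2$ |
| $2$ | $-L-\theta_1$ | $L+\theta_2$ |
| $k\ge3$ | $-L$ | $L$ |

**Lemma 3** (Rotation). *Fix Fed-GRPO's hyperparameters and $\varepsilon>0$. For large $n$ and $L$:*

1. *$|\mu_k-\theta_3|\le\varepsilon$ for all $k$ whenever $0\le\theta_3\le1$.*
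2. *The third components of $F$ and $F^{\rm avg}$ are positive everywhere.*
3. *On the segment $\theta_1=\theta_2=0$, $0\le\theta_3\le1$, the first two components of both fields vanish, and $\partial_2F_1-\partial_1F_2>0$.*

Thus a clockwise turn around the axis has a positive line integral of $F$, which can offset a small decrease in $\theta_3$. The proof is in Appendix C.

## 5 Reachability Analysis

We first state the result for Fed-GRPO itself, which is also proved in Appendix C.

**Theorem 1.** *Fix $K,G\ge2$, $b,S\ge1$, $\lambda\in[0,1]$ and $\varepsilon_\sigma>0$. For every $a\in(0,1)$ and $\varepsilon>0$, there is an instance with $d=3$ such that:*

1. *the clients share all but an $\varepsilon$ fraction of their prompts, and every initial accuracy is within $\varepsilon$ of $a$;*
2. *Fed-GRPO settles in $\{\mu_k\le\varepsilon\text{ for all }k\}$;*
3. *FedAvg-GRPO settles in $\{\mu_k\ge1-\varepsilon\text{ for all }k\}$.*

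These instances have smooth policies, bounded stochastic gradients and no compression error. So the convergence theorem of Guo et al. cannot be upgraded to a guarantee that retains any fixed fraction of the initial accuracy.

The collapse cannot extend to every individual prompt. By (1), $\theta^{(t)}-\theta^{(0)}=\sum_qa_qx_q$ with $a_q\ge0$. Hence $\sum_qa_q\big(z_q(\theta^{(t)})-z_q(\theta^{(0)})\big)=\|\theta^{(t)}-\theta^{(0)}\|^2$, and some prompt is no worse.

We next consider arbitrary rules, in arbitrary dimension $d$.

**Assumption 1** (Insufficient statistics). *$h\notin\operatorname{span}(1,\mathcal Bf_1,\dots,\mathcal Bf_r)$.*

By Observation 3, Fed-GRPO's statistics satisfy Assumption 1 exactly when $G\ge4$. Its experiments use $G=8$.

For $u,v\in(0,1)^K$, say that $W$ **moves $u$ to $v$** if the following holds for every $\varepsilon>0$. There are an instance with $\|J(\theta^{(0)})-u\|_\infty\le\varepsilon$ and a time $\tau$ such that, for all large $b$, the rule settles in $\{\|J-v\|_\infty\le\varepsilon\}$ by time $\tau$.

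A **barrier** is a pair $(w,c)$, with $w$ in the simplex and $c\in(0,1)$, such that
$$W(Y(p))=w\quad\text{for every profile with }\langle w,J(p)\rangle=c.$$
In words, the rule is a fixed-weight average on an entire level set of that average's objective.

**Theorem 2.** *Under Assumption 1, a rule moves $u$ to $v$ if and only if it has no barrier with $\langle w,v\rangle<c<\langle w,u\rangle$.*

**Corollary 1.** *Let Assumption 1 hold.*

1. *A rule moves some $u$ to some $v$ with $v_k<u_k$ for all $k$ if and only if it is nonconstant on the expected reports.*
2. *If it is constant on no nonempty open set of expected reports, it moves every $u$ to every $v$. In particular, for large batches it can take every client from accuracy at least $1-\varepsilon$ to at most $\varepsilon$.*

The proofs are in Appendix D. For $G\ge4$, the second part applies to every nonconstant real-analytic function of the reward means and standard deviations, including $w_k\propto e^{-\hat\mu_k}$.

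Finally, Assumption 1 cannot be dropped. Raising the degree of the Bernstein expansion (3) by one and integrating gives $h=\mathcal B\hat h$, where
$$\hat h(j)=\frac1{GZ}\sum_{i<j}\left(\sqrt{\frac{G-1-i}{i+1}}+\sqrt{\frac{i}{G-i}}\right)\in[0,1].$$
Let $\hat J_k$ be the average of $\hat h(j)$ over client $k$'s groups. Write "avg" as a subscript for a mean over clients. For $0\le\gamma<1$, consider
$$w_k=\frac{1+\gamma(\hat J_{\rm avg}-\hat J_k)}K. \tag{6}$$
This rule favors lagging clients when $\gamma>0$ and is FedAvg-GRPO when $\gamma=0$.

**Theorem 3.** *Rule (6) never moves $u$ to a coordinatewise smaller $v$. For every instance and every batch size, its expected update is a gradient. Given also $\tau,\delta>0$, under all sufficiently fine schedules, with probability at least $1-\delta$,*
$$1-\mu_{\rm avg}(\theta^{(t)})\le\kappa_G\frac{1+\gamma}{1-\gamma}\big(1-\mu_{\rm avg}(\theta^{(0)})\big)+\delta\qquad\text{whenever }\tau_t\le\tau.$$

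The proof is in Appendix E. The factor is independent of the instance and of $\tau$, and $\kappa_8<1.52$.

If Assumption 1 fails, $\hat J_k$ is an affine function of the report, so (6) is available. Therefore **a nonconstant rule that never lowers all the objectives exists if and only if Assumption 1 fails.**

## 6 Related Work

Fed-GRPO (Guo et al., 2026) and FGRPO (Chen et al., 2026) both prove upper bounds with error floors. Neither bound determines how much accuracy can be lost. FGRPO uses reward histories, so it lies outside Theorem 2. The objective $h$ is due to Davis and Recht (2025), and $\hat h$ is a partial sum of their coefficients. Deriving client weights from a welfare function, as in (6), follows fair FL (Li et al., 2020).

The closest negative results concern other non-gradient updates. Charles and Rush (2021) obtain cycles in FedAvg from multiple local steps, whereas our collapse also occurs with one step. Nota and Thomas (2020) show that a common discounted policy-gradient update is not a gradient and can converge to a worst policy. Gao et al. (2026) find rotational GRPO updates when rewards depend on the other responses. Our rewards are ordinary binary rewards.

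The link between non-integrability and reachability goes back to Carathéodory (1909). It also appears in Ville's preference cycles (Hurwicz and Richter, 1979), and McKelvey (1976) proved an analogous result for voting. Lemma 2 combines half-space integral representations (Kůrková et al., 1997; Kainen et al., 2007) with the parabolic rescaling familiar from harmonic analysis. To our knowledge, the barrier criterion and the logistic realization are new.

## 7 Conclusion

Under small gradient steps, Fed-GRPO can unlearn almost all of a three-parameter problem that FedAvg-GRPO almost completely solves. For large batches and $G\ge4$, every nonconstant rule based on the reward mean and standard deviation can lower all clients' objectives. Reporting $\hat J_k$ removes this obstruction.

Our instances use features of very different sizes, and we do not bound the number of rounds they need. They do not contradict the reported twelve-round AdamW experiments. Adaptive optimizers, general history-dependent rules, and the two-parameter case of Theorem 1 remain open.

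## A Proof of Lemma 1

Let $X=\max_q\|x_q\|$ and $D_t=(\theta^{(t+1)}-\theta^{(t)})/(S\eta_t)$. Let $\mathcal F_t$ be the history before round $t$.

By (1), $\|D_t\|\le X$. For $t\ge1$, $D_t$ is a fixed function of the prompts and counts drawn in rounds $t-1$ and $t$. These $2KN$ groups are drawn at parameters within $2SX\eta_{t-1}$ of $\theta^{(t-1)}$. Coupling them one at a time with groups drawn at $\theta^{(t-1)}$ gives
$$\mathbb E[D_t\mid\mathcal F_{t-1}]=F(\theta^{(t-1)})+O(\eta_{t-1}).$$
Put $\xi_t=\langle\nabla g(\theta^{(t-1)}),D_t-\mathbb E[D_t\mid\mathcal F_{t-1}]\rangle$. Taylor's formula yields
$$g(\theta^{(t+1)})-g(\theta^{(t)})=S\eta_t\big(\langle\nabla g,F\rangle(\theta^{(t)})+\xi_t+O(\eta_0)\big).$$

The $\xi_t$ are bounded, and they are martingale differences along even and odd $t$ separately. A window of duration at most $2$ starting at round $t$ has $\sum\eta_i^2\le2\eta_t$. By the maximal Azuma inequality, some partial sum of $S\eta_i\xi_i$ in this window exceeds $\delta/2$ in absolute value with probability at most $4e^{-c/\eta_t}\le C\eta_t^3$. The union over $t$ has probability at most $C\zeta$.

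The remaining errors in a window, including round $0$, total $O(\eta_0)=O(\zeta^{1/3})$. For small $\zeta$, the interval from $t$ to $t'$ splits into at most $1+\tau_{t'}-\tau_t$ windows. This proves the lemma. $\square$

Taking $g$ to be each coordinate and applying Gronwall's inequality gives the following consequence for a rule.

**(ODE)** On a fixed instance and a bounded time interval, as $\zeta\to0$ and then $b\to\infty$, the iterates converge uniformly in probability to the solution of $\dot\theta=F^\infty(\theta)$.

## B Proof of Lemma 2

**Step 1: A groove with two stops.** Extend $\Gamma$ slightly past its ends. In a tubular neighborhood, let $\Pi(\theta)$ be the arc-length coordinate of the nearest point, and put $\Xi=\theta-\Gamma(\Pi)$. These maps are smooth, and
$$\nabla\tfrac12\|\Xi\|^2=\Xi,\qquad \nabla\Pi=\frac{\Gamma'(\Pi)}{1-\langle\Gamma''(\Pi),\Xi\rangle}\perp\Xi.$$
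Fix a smooth $\chi$ supported in $[-2,2]$, with $\chi'=-1$ on $[-1,1]$. The constant $\Lambda$ will be fixed in Step 4, before $\varrho\to0$. On the tube $\mathcal T=\{\|\Xi\|\le\varrho,\ -\varrho\le\Pi\le\ell+\varrho\}$, we want the potential
$$V=\Lambda\varrho\left[-\frac{\|\Xi\|^2}{2\varrho^2}+\chi\Big(\frac{\Pi-\ell}\varrho\Big)-\chi\Big(\frac\Pi\varrho\Big)\right].$$

Multiply by a cutoff in $\Xi/\varrho$ that equals one on a neighborhood of the unit ball. Split the first term using a translation-invariant partition of unity in $\Pi/\sqrt\varrho$, and keep the pieces whose supports meet $\mathcal T$. This extends $V$ to $\mathbb R^d$ as a sum of $O(\varrho^{-1/2})$ pieces
$$\Lambda\varrho\,U_0\big((\Pi-c)/\varrho',\ \Xi/\varrho\big),\qquad \varrho'\in\{\varrho,\sqrt\varrho\},$$
where $U_0$ ranges over three fixed smooth compactly supported functions.

In one piece, substitute $\theta=\Gamma(c)+Ax$. The first column of $A$ is $\varrho'\Gamma'(c)$, and the others are $\varrho$ times an orthonormal normal basis. Since $\varrho'^2\le\varrho$, the support lies in a fixed ball in $x$.

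The maps $(\Pi-c)/\varrho'$ and $\Xi/\varrho$ vanish at $x=0$. Their first derivatives there are bounded, because $D\Xi(\Gamma(c))\Gamma'(c)=0$. On the ball, their derivatives of each order at least two are $O(\varrho'^2/\varrho)=O(1)$. Each piece is therefore $\Lambda\varrho\,U(x)$, with the support and $C^{d+2}$ norm of $U$ bounded independently of $\varrho$.

**Step 2: Half-space representation.** Fourier inversion in polar coordinates gives
$$\nabla U(x)=\int_{\mathbb S^{d-1}}g_e(\langle e,x\rangle)\,e\,de,\qquad g_e(y)=\frac1{2(2\pi)^d}\int_{\mathbb R}\mathrm i\,t|t|^{d-1}\widehat U(te)\exp(\mathrm ity)\,dt.$$
The function $g_e(y)$ is real and jointly continuous. The amplitude $t|t|^{d-1}\widehat U(te)$ is $C^1$ with a piecewise continuous second derivative. It and its first two derivatives are $O((1+|t|)^{-2})$. Two integrations by parts give $|g_e(y)|\le C/(1+y^2)$.

In the original coordinates, the gradient of the piece is
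$$\Lambda\varrho\int g_e\big(\langle a_e,\theta-\Gamma(c)\rangle\big)\,a_e\,de,\qquad a_e=A^{-\top}e.$$
The substitution changes the vectors $a_e$ but leaves $g_e$ unchanged. Summed over all pieces, $\Lambda\varrho\iint|g_e(y)|\,dy\,de$ is therefore $O(\Lambda\sqrt\varrho)$.

**Step 3: Prompts.** For each piece, place mass $\Lambda\varrho|g_e(y)|\,dy\,de$ on the prompt with logit
$$M\operatorname{sgn}(g_e(y))\big(\langle a_e,\theta-\Gamma(c)\rangle-y\big).$$
Let $I_j=\int\varphi_j>0$ for $1\le j\le G-1$. The kernels $M\varphi_j(\pm M\,\cdot)/I_j$ are approximate identities. The positive and negative parts of $g_e$ are bounded and uniformly continuous. So, as $M\to\infty$, the integral of $\varphi_j(z_q)x_q$ over these prompts converges uniformly to $I_j\nabla V$, for every $j$.

Fix a large $M$. Truncate in $y$ and take Riemann sums with rational masses. We obtain finitely many prompts, of total mass $m=O(\Lambda\sqrt\varrho)$, whose contribution is within $\varrho$ of $I_j\nabla V$ on $\mathcal T$.

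Give each client these prompts with these masses, and its base prompts with total mass $1-m$. Duplication realizes all the masses exactly. The count distributions change by $O(m)$. By (2) and continuity of the coefficients, the new expected update satisfies
$$F=F^0+\alpha(\theta)\nabla V+o(1)\quad\text{on }\mathcal T\text{ as }\varrho\to0,\qquad \alpha=\sum_{k,j}C_{k,j}(\nu)I_j. \tag{7}$$
Here $\alpha\ge\alpha_0>0$, independently of the added prompts. For Fed-GRPO, this holds because each $C_{k,j}$ is positive and continuous on a compact product of simplices. For FedAvg-GRPO and for rules, $\alpha=\sum_jI_j$.

For a rule we first use the limiting coefficients $W_k(Y)$. Once the prompts are fixed, (7) also holds for all large $b$, by (4).

**Step 4: Dynamics.** Let $M_0$ bound $\|F^0\|$ within distance one of the arc, for all the methods. Fix $\Lambda\ge4(M_0+2)/\alpha_0$.

In case 1, choose $\ell_1\in(0,\ell_0)$ and $c_0>0$ with $\langle F^0(\Gamma),\Gamma'\rangle\ge2c_0$ on $[\ell_1,\ell]$. For small $\varrho$, (7) gives the following on $\mathcal T\cap\{\Pi\ge\ell_1\}$:
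$$\begin{aligned}
\langle\Xi,F\rangle&\le-\varrho/2&&\text{if }\|\Xi\|\ge\varrho/2,\\
\langle\nabla\Pi,F\rangle&\ge c_0&&\text{if }\Pi\le\ell-2\varrho,\\
\langle\nabla\Pi,F\rangle&\le-1&&\text{if }\Pi\ge\ell.
\end{aligned}$$
Apply Lemma 1 to compactly supported extensions of $\|\Xi\|^2/2$ and $\Pi$, with $\delta$ much smaller than $\varrho^2$, $c_0$ and $\ell_0-\ell_1$. During an uninterrupted stay in one of these regions, the corresponding function advances against its drift by at most $\delta$. A single step changes it by $O(\eta_0)$.

A first exit from $\mathcal T\cap\{\Pi\ge\ell_1\}$ would require crossing, against the drift, one of the bands
$$\varrho/2\le\|\Xi\|\le\varrho,\qquad \ell_1\le\Pi\le\ell_0,\qquad \ell\le\Pi\le\ell+\varrho.$$
So there is no exit. By the second inequality, $\Pi$ reaches $\ell-2\varrho$ by time $2(\ell+1)/c_0+1$. It can never cross back below $\ell-3\varrho$. The iterates then stay within $4\varrho$ of $\Gamma(\ell)$. Case 2 is symmetric. Taking $\varrho$ small finishes the proof. $\square$

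**Smoothing curves.** We will also use the following fact. Suppose a piecewise smooth curve in $\mathbb R^d$, $d\ge3$, has positive inner product with a continuous field, including both one-sided tangents at each corner. Then it can be uniformly approximated by a smooth embedded arc with the same property.

Indeed, corners can be rounded because an open half-space is convex. The strict inequality survives $C^1$-small perturbations. Finally, embeddings of a compact interval are $C^1$-dense among smooth curves when $d\ge3$, by Whitney's theorem (Hirsch, 1976, Chapter 2).

## C Proofs of Lemma 3 and Theorem 1

### C.1 Proof of Lemma 3

Write $y=\theta_3\in[0,1]$, and let $e_j$ be the point mass at count $j$. Among the shared prompts, $ny+O(1)$ have positive logits, and $\sum_q\min(p_q,1-p_q)=O(1)$. Therefore
$$\nu_k=(1-y)e_0+ye_G+O(1/n), \tag{8}$$
which proves part 1. Part 2 follows from (2), since the shared features are $(0,0,n)$ and all other third coordinates vanish.

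The first two components of (2) are
$$\begin{aligned}
F_1&=\tfrac1n\sum_j\big[C_{1,j}\varphi_j(-L+\theta_1)-C_{2,j}\varphi_j(-L-\theta_1)\big],\\
F_2&=\tfrac1n\sum_j\big[-C_{1,j}\varphi_j(L-\theta_2)+C_{2,j}\varphi_j(L+\theta_2)\big].
\end{aligned}$$
On the axis all $\nu_k$ agree, so both vanish. The same holds for FedAvg-GRPO.

Let $Q_j(v)$ be the derivative of $C_{1,j}$ in the direction $(v,-v,0,\dots,0)$. When all $\nu_k$ agree, the corresponding derivative of $C_{2,j}$ is $-Q_j(v)$. With $\beta(z)=(B_j(\operatorname{sig}z))_j$, we get on the axis
$$\partial_2F_1-\partial_1F_2=\frac2{n^2}\sum_j\Big[\varphi_j(-L)\,Q_j(-\beta'(L))+\varphi_j(L)\,Q_j(\beta'(-L))\Big].$$
As $L\to\infty$,
$$e^L\beta'(-L)\to G(e_1-e_0),\qquad -e^L\beta'(L)\to G(e_{G-1}-e_G),$$
$$e^L\varphi_j(-L)\to Gs_1\mathbf 1_{j=1},\qquad e^L\varphi_j(L)\to Gs_1\mathbf 1_{j=G-1}.$$
By (8), as $n,L\to\infty$, uniformly in $y$,
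$$n^2e^{2L}(\partial_2F_1-\partial_1F_2)\to2G^2s_1Q,\qquad Q=Q_1(e_{G-1}-e_G)+Q_{G-1}(e_1-e_0),$$
where $Q$ is evaluated at $\nu_k=(1-y)e_0+ye_G$ for all $k$. Since $Q$ is continuous in $y$, it remains to prove $Q>0$.

At this state every untagged group has count $0$ or $G$. Let $H_j=\mathbb E[b\omega_j/(\omega_j+\Sigma)]$. For $b\ge2$, let $H_{j,i}$ be the same expectation with one other group in the batch forced to have count $i$.

By the product rule, $Q_j(e_i-e_{i'})$ is a sum over untagged groups. Each term is the effect of forcing that group's count to be $i$ instead of $i'$, with sign $+$ for client 1 and $-$ for client 2. In the cases we need, $i,j\in\{1,G-1\}$ and $i'\in\{0,G\}$. There are three kinds of terms.

- **Previous round.** The two clients' terms cancel, since $(\mu_{\rm global},\sigma_{\rm global})$ is symmetric in the clients.
- **Current round, client 2.** Each of the $N$ groups changes $w_1$ from $1$ to $1/2$, since $s_i=s_j$. The total is $NH_j/2$.
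- **Current round, client 1.** Here $w_1=1$ in both cases, so only the tagged batch matters. The total is $(b-1)(H_{j,i}-H_{j,i'})$.

Hence
$$Q=\tfrac N2(H_1+H_{G-1})+(b-1)\big(H_{1,G-1}+H_{G-1,1}-H_{1,G}-H_{G-1,0}\big),$$
with the second term absent if $b=1$.

The weights $\omega_j$ are positive and nonincreasing in $j$. Thus $H_1\ge H_{G-1}\ge H_{G-1,0}$. If $R$ is the total weight of the remaining $b-2$ groups, then
$$\frac{\omega_1+\omega_{G-1}}{\omega_1+\omega_{G-1}+R}\ge\frac{\omega_1}{\omega_1+\omega_G+R},$$
so $H_{1,G-1}+H_{G-1,1}\ge H_{1,G}$. We conclude that $Q\ge(N-b+1)H_{G-1}>0$. $\square$

### C.2 Proof of Theorem 1

Assume $\varepsilon<\frac12\min(a,1-a)$. Take the instance of Lemma 3 with $2/n\le\varepsilon$.

**The helix.** For small $\varrho$, consider $\psi(t)=(\varrho\cos t,-\varrho\sin t,y(t))$, where
$$y'=\varrho^3-\frac{F_1(\psi)\psi_1'+F_2(\psi)\psi_2'}{F_3(\psi)}.$$
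Then $\langle F(\psi),\psi'\rangle=\varrho^3F_3(\psi)>0$.

Since $F_1,F_2=O(\varrho)$, we have $y'=O(\varrho^2)$. Freezing $y$ during one clockwise turn and applying Green's theorem gives
$$y(t+2\pi)-y(t)=-\pi\varrho^2\,\frac{\partial_2F_1-\partial_1F_2}{F_3}\big(0,0,y(t)\big)+O(\varrho^3),$$
uniformly for heights in $[0,1]$. So from any point off the axis and close enough to $(0,0,a)$, the helix reaches height $\varepsilon$ after finitely many turns.

**The starting point.** Suppose $F$ and $F^{\rm avg}$ were parallel throughout a neighborhood of $(0,0,a)$. By part 2 of Lemma 3, $F=gF^{\rm avg}$ there for a smooth $g$. Since $F^{\rm avg}$ is a gradient, on the axis we would have
$$\partial_2F_1-\partial_1F_2=(\partial_2g)F^{\rm avg}_1-(\partial_1g)F^{\rm avg}_2=0,$$
contradicting part 3.

Hence the fields are linearly independent at some point $P$ off the axis, arbitrarily close to $(0,0,a)$. Choose a short directed segment through $P$ whose direction has positive inner product with $F$ and negative inner product with $F^{\rm avg}$.

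**The arc.** Descend vertically from height $1$ to the start of this segment, traverse the segment, and then follow the helix to height $\varepsilon$. Up to $P$, the tangent has negative inner product with $F^{\rm avg}$. From $P$ onward, it has positive inner product with $F$.

Smooth the curve to an embedded arc as in Appendix B, preserving both conditions. Apply Lemma 2, starting at the point corresponding to $P$ and with a sufficiently small tolerance. Fed-GRPO settles near height $\varepsilon$, and FedAvg-GRPO settles near height $1$.

The guide prompts are shared by all clients and change each accuracy by at most $\varepsilon$. Part 1 of Lemma 3 now gives the theorem, after $\varepsilon$ is divided by a constant. $\square$

## D Proofs of Theorem 2 and Corollary 1

### D.1 A barrier cannot be crossed

Let $(w,c)$ be a barrier, and put $g=\langle w,J\rangle-c$. Along $\dot\theta=F^\infty$,
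$$\dot g=Z\|\nabla g\|^2+Z\sum_k(W_k-w_k)\langle\nabla J_k,\nabla g\rangle.$$
Suppose $g$ starts positive and first vanishes at time $t_1$. Shortly before $t_1$, multiply every $h(p_q)$ by $c/(c+g)$. This gives a profile on the barrier, at distance $O(g)$ from the current one.

The Lipschitz property gives $\|W-w\|=O(g)$, and hence $\dot g\ge-Cg$. By Gronwall's inequality $g(t_1)>0$, a contradiction. So $g$ stays positive. By (ODE), $W$ cannot move $u$ to $v$ when $\langle w,v\rangle<c<\langle w,u\rangle$.

### D.2 There are no other obstructions

Use the coordinates $h(p_q)$ on profiles, in which $J$ is linear. Call a smooth curve of profiles *ascending* if $\langle W(Y),\dot J\rangle>0$ throughout.

Write $u\prec v$ if there is a finite sequence of ascending curves that starts at $J=u$ and ends at $J=v$, each curve starting at the value of $J$ where the previous one ends. This relation is transitive.

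**Claim 1.** *If $u\prec v$, then $W$ moves $u$ to $v$.*

Duplicate prompts so that all the curves have the same $n\ge2$. Join consecutive curves by straight segments, on which $J$ is constant. Parametrize the whole path by $t\in[0,1]$, and add $\delta t$ to every coordinate. For small $\delta$, the ascending pieces remain ascending. The joining segments become ascending because the weights sum to one.

Take the base instance whose $Kn$ parameters are the logits themselves. By (4), the path has positive inner product with $F^\infty$. Extend it slightly backward, smooth it, and apply Lemma 2. The errors in the initial and final values of $J$ can be made arbitrarily small. This proves the claim.

Now let $\mathcal W(u)=\{W(Y(p)):J(p)=u\}$, and call $u$ *rigid* if this set has one element. Adding $(u'-u)_k$ to every coordinate of client $k$ turns a profile over $u$ into one over any nearby $u'$. These shifts and the continuity of $W$ give three facts.

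- If $w\in\mathcal W(u)$ and $\langle w,e\rangle>0$, then for each small $t>0$ we have $u-te\prec u$, and $u'\prec u+te$ for all $u'$ close enough to $u$.
- Each set $\{v:u\prec v\}$ is open, since the last curve can be perturbed by a small linear shift.
- The nonrigid points form an open set.

**Claim 2.** *Every $u$ has a ball $D$ around it and a vector $w$ such that $w\in\mathcal W(u')$ for all $u'\in D$, and $u'\prec u''$ whenever $u',u''\in D$ satisfy $\langle w,u'\rangle<\langle w,u''\rangle$. Moreover, $\{Y(p):J(p)=u\}$ has nonempty interior.*

By Assumption 1, the functions $(\mathcal Bf_1)',\dots,(\mathcal Bf_r)',h'$ are linearly independent. So their evaluation matrix at some $r+1$ points of $(0,1)$ is invertible. Give each client $r+1$ prompts with these success probabilities. For large $n$, its remaining prompts can be chosen to make $J_k=u_k$.

The map from the $K(r+1)$ special probabilities to $(Y,J)$ is then a local diffeomorphism. We can vary $J$ over a ball with $Y$ fixed, or vary $Y$ over a ball with $J$ fixed. This proves the claim.

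**Claim 3.** *Let $\mathcal A=\{v:u_0\prec v\}$. Every $u^*\in\partial\mathcal A\cap(0,1)^K$ lies on the hyperplane of a barrier $(w,c)$, and near $u^*$ the set $\mathcal A$ is $\{\langle w,\cdot\rangle>c\}$.*

Since $\mathcal A$ is open, $u^*\notin\mathcal A$. Suppose $\mathcal W(u^*)$ contains distinct $w$ and $w'$. Distinct points of the simplex are linearly independent, so some $e$ has $\langle w,e\rangle>0>\langle w',e\rangle$.

Points of $\mathcal A$ approach $u^*$. The first fact, applied to $w$, therefore gives $u^*+te\in\mathcal A$ for small $t$. Applied to $w'$ and $-e$, it gives $u^*+te\prec u^*$. Hence $u^*\in\mathcal A$, a contradiction. So every boundary point in $(0,1)^K$ is rigid.

Let $w$ be the weight at $u^*$, let $c=\langle w,u^*\rangle$, and let $D$ be the ball from Claim 2. Since points of $\mathcal A$ approach $u^*$, every point of $D$ above the hyperplane $\langle w,\cdot\rangle=c$ is in $\mathcal A$. No point of $D$ below it is in $\mathcal A$, since that would put $u^*$ in $\mathcal A$. By openness, no point of $D$ on it is in $\mathcal A$ either.

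Thus the boundary in $D$ is exactly the hyperplane. Its points are rigid, and their weight is $w$ by Claim 2.

Let $\mathcal H$ be the intersection of the hyperplane with $(0,1)^K$. Consider the points of $\mathcal H$ that lie in $\partial\mathcal A$ and have weight $w$. This set is nonempty and, by the preceding paragraph, open in $\mathcal H$. It is also closed in $\mathcal H$, because a limit point is a boundary point and nearby boundary points share its weight. Since $\mathcal H$ is convex, the set is all of $\mathcal H$. So $(w,c)$ is a barrier, which proves the claim.

**Completing the proof.** Suppose no barrier has $\langle w,v\rangle<c<\langle w,u\rangle$. For small $\delta>0$, put $u_0=u-\delta\mathbf1$ and $v_0=v+\delta\mathbf1$. The set $\mathcal A=\{v':u_0\prec v'\}$ contains $u'=u_0+t\mathbf1$ for some $t\in(0,\delta)$.

If $v_0\notin\mathcal A$, apply Claim 3 at the first point where the segment from $u'$ to $v_0$ leaves $\mathcal A$. It gives a barrier with
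$$\langle w,v\rangle<\langle w,v_0\rangle\le c<\langle w,u'\rangle<\langle w,u\rangle,$$
a contradiction. So $u_0\prec v_0$ for every small $\delta$. Claim 1 shows that $W$ moves $u$ to $v$. $\square$

### D.3 Proof of Corollary 1

A constant rule $w$ has the barrier $(w,c)$ for every $c$. It therefore cannot move $u$ to a coordinatewise smaller $v$.

Conversely, if every point is rigid, Claim 2 shows that the weight is locally constant on $(0,1)^K$, and hence constant. A nonconstant rule thus has a nonrigid point, and so a ball of them. No barrier hyperplane meets this ball. By Theorem 2, the rule moves any point of the ball to any other. This proves part 1.

If a barrier exists, some point is rigid. By the last statement of Claim 2, $W$ is then constant on an open set of expected reports. So a rule as in part 2 has no barrier, and Theorem 2 applies to all $u$ and $v$. The statement about accuracy follows from (5). $\square$

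## E Proof of Theorem 3

For rule (6), the limiting field is $F^\infty=Z\nabla\Phi_\infty$, where
$$\Phi_\infty=\frac1K\sum_k\Big[J_k-\frac\gamma2(J_k-J_{\rm avg})^2\Big].$$
This function is strictly increasing in each $J_k$ and nondecreasing along the flow. The first statement follows from (ODE).

Now fix $b$. Given that the tagged group of client $k$ has count $j$, the mean of $\hat J_k$ is $J_k+(\hat h(j)-J_k)/N$. With $\gamma'=\gamma(1-1/K)/N$, we get
$$KC_{k,j}=1+\gamma(J_{\rm avg}-J_k)-\gamma'(\hat h(j)-J_k).$$
Substitution into (2) gives $F=\nabla\Phi$, where
$$\Phi=Z\Phi_\infty+\frac{\gamma'}K\sum_k\left[\frac Z2J_k^2-\operatorname{avg}_k\int_{-\infty}^{z_q}\sum_j\hat h(j)\varphi_j(z)\,dz\right].$$

Regard $\Phi$ as a function of the profile. For a prompt of client $k$, we have $\partial\Phi/\partial z_q=n^{-1}\sum_jC_{k,j}\varphi_j(z_q)$. Since $KC_{k,j}$ is a conditional mean of $Kw_k$, it lies in $[1-\gamma,1+\gamma]$. Hence
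$$(1-\gamma)\frac{Z\min h'}{Kn}\le\frac{\partial\Phi}{\partial p_q}\le(1+\gamma)\frac{Z\max h'}{Kn}.$$
Integrating along the segment from $p$ to the all-ones profile gives
$$(1-\gamma)Z(\min h')(1-\mu_{\rm avg})\le\Phi(\mathbf1)-\Phi(p)\le(1+\gamma)Z(\max h')(1-\mu_{\rm avg}).$$

Apply Lemma 1 to $g(\theta)=\Phi(p(\theta))$, for which $\langle\nabla g,F\rangle=\|F\|^2\ge0$. For any $\delta'>0$ and sufficiently fine schedules, with probability at least $1-\delta'$, we have $g(\theta^{(t)})\ge g(\theta^{(0)})-\delta'(1+\tau)$ whenever $\tau_t\le\tau$. Combining this with the last display and $\max h'/\min h'\le\kappa_G$ proves the bound, once $\delta'$ is small enough. $\square$
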